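# Normal Approximation and Best Rates for Double Smoothing Density Estimators

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The Population Version and Its Bias
3. Normal Approximation of Estimator (1) in Total Variation
4. Optimal Nonnegative Weights and Mean Square Error

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^p$, and that we want its value $f(z)>0$ at one point. Fix a norm $\|\cdot\|$ with unit ball $S$, and let $R(i)$ be the $i$th smallest of the distances $\|X_j-z\|$. Rodríguez [12] proposed dividing a smoothed mass by a smoothed volume:

$$f_n(z)=\frac{cb\sum_{i=1}^nK\big((z-X_i)/R(k)\big)}{n\int R^p(\lceil bku\rceil)\,\omega(du)},\qquad c=\int u\,\omega(du).\tag{1}$$

Here $K$ is a kernel on $S$, $\omega$ is a weight distribution on $(0,1]$, $b\ge1$ and $bk\le n$. When $\omega$ has a density and $bk$ is an integer, this is estimator (10) of [12]. Rescaling the norm and the kernel together does not change (1), so we give $S$ volume one.

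Three special cases have their own literature.

**Case I:** (No smoothing) $K=1_S$, $\omega=\delta_1$ and $b=1$ give the $k$-nn estimator [7].

**Case II:** (Mass only) $\omega=\delta_1$ and $b=1$ give the kernel estimator with bandwidth $R(k)$, studied by Moore and Yackel [9] and Mack and Rosenblatt [8].

**Case III:** (Volume only) $K=1_S$ gives a weighted $k$-nn estimator. Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez [1] proved a central limit theorem and a strong approximation for it. Bias removal by weights of both signs is discussed in [2].

The main theorem of [12], restated in [13], concerns the general case. It assumes nonnegative $K$ and $\omega$, second derivatives continuous at $z$, and $k\sim an^{4/(p+4)}$. It asserts that $\sqrt k(f_n(z)-f(z))$ is asymptotically normal, with an explicit bias and with variance $f^2(z)(\int K^2-1+\int\Omega^2)$, where

$$\Omega(y)=(cb)^{-1}\,\omega\big([\|y\|^p/b,\,1]\big).$$

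No error bound is given. In Case I a bound of order $k^{-1/2}$ follows from the theory of a single order statistic [11]. We know of none for the general case.

Our results are expressed through the function

$$L=K-1_S+\Omega,\qquad \sigma^2=\int L^2,\tag{2}$$

which is an equivalent kernel in the sense of Terrell and Scott [17]. It shows that the variance above needs correcting: the right value is $f^2(z)\sigma^2$. It also shows that $L$ may change sign although $K$ and $\omega$ do not, which permits faster rates.

In section 2 we study the population version of (1).

Section 3 contains the main theorem. For fixed $K$ and $\omega$, and $f$ with a Lipschitz gradient near $z$, the estimator, centered at its population version, is within $Ck^{-1/2}$ of a normal law **in total variation**, for every $k\le\varepsilon n$. The kernel need only be bounded, and $\omega$ may be any finite signed measure with $c>0$. The order $k^{-1/2}$ cannot be improved in general.

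Section 4 takes up the optimization of the weights, whose general form was left open in [12]. We optimize $K$ and $\omega$ jointly, keeping both nonnegative. For $f\in C^6$, an explicit choice gives asymptotic normality at the rate $n^{-6/(p+12)}$ instead of $n^{-2/(p+4)}$. No fixed nonnegative choice does better for all such $f$. We then let the weights vary with $n$ and find the exact order of the best worst-case risk over Hölder balls of each order $s\ge2$. The class is minimax if and only if $s\le6$. Beyond that, more smoothness helps only in dimensions $p\le3$.

The limitations found in section 4 belong to the class (1). Nonnegative estimators of high order outside it are well known [6], [16].

## 2 The Population Version and Its Bias

Replacing $X_i$ by $z-X_i$, we take $z=0$ in all formulas and proofs below. We write $S(\rho)=\rho S$ and $t=k/n$, and $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $k$.

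Let $H(\rho)=P(\|X\|\le\rho)$, $r(u)=H^{-1}(u)$ and $U(x)=H(\|x\|)$. The $U(X_i)$ are independent and uniform, with order statistics $U_{(i)}$, and $R(i)=r(U_{(i)})$ a.s. Put

$$Q(u)=r^p(u),\qquad q(u)=Q(u)/u,\qquad m(u)=q(u)\int K(y)f(r(u)y)\,dy.$$

Given $U_{(k)}=u$, the $k-1$ nearer observations are i.i.d. with the law of $X$ given $\|X\|<r(u)$. For each of them $K(X/R(k))$ has conditional mean $m(u)$. We have $f_n(0)=M/D$, with

$$M=\frac1k\sum_iK\Big(\frac{X_i}{R(k)}\Big),\qquad D=\frac1{cbt}\int Q(U_{(\lceil bku\rceil)})\,\omega(du).$$

The population version is

$$\theta(t)=\frac{m(t)}{D_t},\qquad D_t=\frac1{cbt}\int Q(btu)\,\omega(du)=\int q(tT^{p/2})\,\pi(dT).\tag{3}$$

Here $\pi$ is the image of $u\,\omega(du)/c$ under $T=(bu)^{2/p}$. We write $\mu_j=\int T^jd\pi$.

We say that $f$ is *Hölder of order $s$* on a set if its derivatives of order less than $s$ are bounded there, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. The largest of these bounds and Hölder constants is the Hölder norm. Order 2 means a Lipschitz gradient.

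**Lemma 2.1 (Regularity)** *Let $f(0)>0$, let $f$ be Hölder of order $s\ge2$ near $0$, and let $\int K=1$. The following hold for small $u$.*

i. *$Q'(u)$ and $q(u)$ equal $1/f(0)+O(u^{1/p})$, $m(u)=1+O(u^{1/p})$, and $um'(u)=O(u^{1/p})$. These four functions are Lipschitz in $\log u$.*

ii. *With $\tau=u^{2/p}$ and $q_0=1/f(0)$,*
$$q(u)=q_0+q_1\tau+q_2\tau^2+\mathcal E(\tau),\qquad|\mathcal E(\tau)|+|\tau\mathcal E'(\tau)|\lesssim\tau^{\min(s,6)/2}.$$
*If $f\in C^6$ near $0$, then $\mathcal E(\tau)=q_3\tau^3+o(\tau^3)$ for a constant $q_3$.*

*The implied constants depend on $f$ only through the neighborhood, the Hölder norm and $1/f(0)$, and on $K$ only through $\int|K|$.*

PROOF. Let $f_\bullet(\rho)=\int_Sf(\rho y)dy$ and $f_\circ(\rho)=\int_Sf(\rho y/\|y\|)dy$. Polar coordinates give, at $r=r(u)$,

$$q=\frac1{f_\bullet(r)},\qquad Q'=\frac1{f_\circ(r)},\qquad\frac{dr}{d\log u}=\frac{rf_\bullet(r)}{pf_\circ(r)}.$$

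The functions $f_\bullet$, $f_\circ$ and $\int K(y)f(\rho y)dy$ have Lipschitz derivatives in $\rho$. This proves (i).

Since $S$ is symmetric, the Taylor polynomials of $f_\bullet$ and $f_\circ$ are even. Substitute $r^2=\tau f_\bullet(r)^{-2/p}$ repeatedly in $1/f_\circ(r)$. This writes $Q'(u)$ as a quadratic in $\tau$ plus $O(\tau^{\min(s,6)/2})$, with one further term if $f\in C^6$. Averaging over $(0,u)$ gives the expansion of $q$. The bound on $\mathcal E'$ follows from $uq'=Q'-q$. □

**Lemma 2.2 (Kernels)** *Fix an integer $d\ge2$. For each $\kappa\in(0,1)$ there is an even probability density $K_\kappa$, vanishing off the interior of $S$, such that*

$$\int gK_\kappa=(1-\kappa)g(0)+\kappa\int_Sg\tag{4}$$

*for all polynomials $g$ of degree at most $d$. Uniformly in $\kappa$, $\sup K_\kappa\lesssim\kappa^{-p/2}$ and $\int\|y\|^2|K_\kappa-\kappa1_S|\lesssim\kappa$.*

PROOF. On the polynomials of degree at most $d$, the functional $g\mapsto g(0)-\int_Sg(\epsilon y)dy$ vanishes on constants and on odd polynomials. So it has norm $O(\epsilon^2)$, and it is represented in $L^2(S)$ by an even polynomial $P_*$ with $\sup_S|P_*|\lesssim\epsilon^2$. Take $\epsilon^2$ to be a small constant multiple of $\kappa$, so that $|P_*|\le\kappa$ on $S$. In the interior of $S$ put

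$$K_\kappa=(1-\kappa)\epsilon^{-p}1_{S(\epsilon)}+\kappa+(1-\kappa)P_*.\qquad\square$$

**Proposition 2.1 (Cancellation of bias)** *Let $f$ be as in lemma 2.1. Take $K=K_\kappa$ with $d\ge s$, and let $\omega\ge0$ satisfy $\mu_1=\mu_2=1-\kappa$, with $b\le2$. Then, with $\tau=t^{2/p}$,*

$$D_t\,(\theta(t)-f(0))=f(0)\Big\{(1-\kappa)\mathcal E(\tau)-\int\mathcal E(\tau T)\,\pi(dT)\Big\}+O(\kappa\tau^{s/2}).\tag{5}$$

*If $f\in C^6$ near $0$, $d\ge6$ and $\kappa$ is fixed, the last term is $o(\tau^3)$.*

PROOF. Taylor's formula and lemma 2.2 give

$$\int K(y)f(\rho y)\,dy=(1-\kappa)f(0)+\kappa f_\bullet(\rho)+O(\kappa\rho^s).$$

Hence $m(t)=f(0)\{(1-\kappa)q(t)+\kappa q_0\}+O(\kappa\tau^{s/2})$. Subtract $f(0)D_t$ and use lemma 2.1(ii). The terms in $q_0$, $q_1$ and $q_2$ cancel. The $C^6$ case uses the Taylor polynomial of degree six. □

The obstruction to further cancellation appears already for quadratic densities. Let $P_2(x)=|x|^2/\int_S|y|^2dy$ and $\nu_p=1+2/p$. Let $\psi$ be the analytic solution of $\psi(y)=1-y\psi(y)^{\nu_p}$ near $y=0$:

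$$\psi(y)=\sum_j\psi_jy^j=1-y+\nu_py^2-\tfrac12\nu_p(3\nu_p-1)y^3+\cdots.$$

Note that $\psi_1,\psi_2,\psi_3\ne0$.

**Lemma 2.3 (Quadratic densities)** *Suppose $f=f(0)(1+aP_2)$ on $S(r(u))$, and that $a(u/f(0))^{2/p}$ is small. For any bounded $K$ on $S$, with $\kappa=\int KP_2$,*

$$f(0)q(u)=\psi\big(a(u/f(0))^{2/p}\big),\qquad m(u)=\kappa+\Big(\int K-\kappa\Big)f(0)q(u).$$

PROOF. The number $x=f(0)q(u)$ satisfies $x(1+ar^2)=1$ and $r^2=(ux/f(0))^{2/p}$. Also $m(u)=x(\int K+\kappa ar^2)$. □

## 3 Normal Approximation of Estimator (1) in Total Variation

**Conditions on the Kernel and the Weights**

(K) $K$ is a bounded Borel function, vanishing outside $S$, with $\int K=1$.

(W) $b\ge1$, and $\omega$ is a finite signed measure on $(0,1]$ with $c>0$.

We set $f_n(z)=0$ if its denominator vanishes.

**Condition on the Density**

(F) $f(z)>0$, and $f$ has a Lipschitz gradient in a neighborhood of $z$.

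The hypotheses of [12] imply these conditions.

To define the variance for a given $t$, put $r_0=r(t)$ and

$$F_\rho(x)=\frac{K(x/\rho)-m(H(\rho))}{m(t)}\,1\{\|x\|<\rho\}.$$

Let $\Gamma$ be the signed measure on $(0,b]$ given by

$$\int g\,d\Gamma=\frac1{cbD_t}\int g(bu)Q'(btu)\,\omega(du)-\frac{tm'(t)}{m(t)}\,g(1).$$

Its total variation is bounded, by lemma 2.1. Finally let

$$L_t(x)=F_{r_0}(x)+\Gamma\big([U(x)/t,\,b]\big),\qquad\sigma_t^2=t^{-1}\operatorname{var}L_t(X).$$

**Theorem 3.1 (Normal approximation of (1))** *Assume (K), (W) and (F). There are $\varepsilon,C>0$, depending only on $f,z,K,\omega,b$ and the norm, such that for all $1\le k\le\varepsilon n$*

$$d_{TV}\Big(\sqrt k\Big(\frac{f_n(z)}{\theta(k/n)}-1\Big),\ N(0,\sigma_{k/n}^2)\Big)\le\frac C{\sqrt k}.\tag{6}$$

*Moreover $|\sigma_t^2-\sigma^2|\le Ct^{1/p}$ for $t\le\varepsilon$, where $\sigma^2\ge1/b$ is given by (2).*

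**Corollary 3.1** *Assume also that $k\to\infty$, $k/n\to0$ and $\sqrt k(\theta(k/n)-f(z))\to B(z)$. Then, in total variation,*

$$\sqrt k\,(f_n(z)-f(z))\to N\big(B(z),\,f^2(z)\sigma^2\big).$$

*In particular, suppose that the Hessian $H_2$ of $f$ exists near $z$ and is continuous at $z$, that $\int yK(y)dy=0$, and that $kn^{-4/(p+4)}\to a>0$. Then the conclusion holds with*

$$B(z)=\frac{a^{(p+4)/(2p)}}{2f^{2/p}(z)}\int y'H_2(z)y\,L(y)\,dy.$$

This bias agrees with [12]. The variance differs from that of [12] by $2f^2(z)\int_S(K-1)\Omega$. The argument for equation (42) there accounts for $R(k)$, but the denominator also involves $R(1),\dots,R(k-1)$, which are correlated with the numerator. The extra term vanishes in Cases I–III, but not in general. For $p=b=1$, uniform $\omega$ and $K(y)=\frac32(1-\|y\|^2)_+$, we have $\sigma^2=61/30$, whereas [12] gives $23/15$.

The order in (6) is attained in Case I with $f=1_S$. There $P(f_n\ge\theta)=P(\mathrm{Bin}(n,k/n)\ge k)$. As $n\to\infty$ this tends to $P(\mathrm{Poisson}(k)\ge k)=\frac12+(1+o(1))/(3\sqrt{2\pi k})$.

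PROOF. (of theorem 3.1) We may take $k$ large and $t$ small. Let $W_0=\sqrt k(f_n(0)/\theta(t)-1)$, and let $Z$ be an independent standard normal. We shall construct a variable $W$ with $P(W\ne W_0)\lesssim1/k$, and a centered sum

$$\xi=k^{-1/2}\sum_i\phi(X_i),\qquad I=E\xi^2\asymp1,$$

with two properties. First, for $V=W-\xi/I$,

$$d_{TV}\big(W,\ V+Z/\sqrt I\big)\lesssim k^{-1/2}.\tag{7}$$

Second, let $\gamma\in\{0,1/I\}$ and $\varsigma_\gamma^2=t^{-1}\operatorname{var}(L_t-\gamma\phi)(X)$. Then $\varsigma_\gamma\lesssim1$, and uniformly over functions $g$ whose first three derivatives are bounded by a given constant,

$$|Eg(W-\gamma\xi)-Eg(\varsigma_\gamma Z)|\lesssim k^{-1/2}.\tag{8}$$

These imply (6). Indeed, if $|g|\le1$, then $\hat g(v)=Eg(v+Z/\sqrt I)$ has bounded derivatives. So (7), and (8) applied to $\hat g$, put $W$ within $O(k^{-1/2})$ of $N(0,\varsigma_{1/I}^2+1/I)$ in total variation. Comparing with (8) for $\gamma=0$ and $g=\cos$ shows that this variance is $\sigma_t^2+O(k^{-1/2})$. It is also bounded below, and (6) follows.

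For the last assertion, lemma 2.1 shows that $\Gamma$ is within $O(t^{1/p})$, in total variation, of the image of $\omega/(cb)$ under $u\mapsto bu$. For bounded $y$ it also gives

$$U(r_0y)/t=\|y\|^p(1+O(t^{1/p})),\qquad r_0^pf(r_0y)/t=1+O(t^{1/p}).$$

The distribution function of $\omega$ has bounded variation, so $\int|L_t(r_0y)-L(y)|dy\lesssim t^{1/p}$. Both functions are bounded and $EL_t(X)=O(t)$, which gives the bound on $\sigma_t^2-\sigma^2$. Finally, $L$ has integral one and lives on a ball of volume $b$, so $\sigma^2\ge1/b$.

It remains to construct $W$ and to prove (7) and (8). The construction rests on a linearization. Let

$$\ell_i=\log U_{(i)}+\sum_{j=i}^n\frac1j,\qquad r_1=r(4bt),\qquad\mathcal G=\{R(\lceil bk\rceil)\le r_1\}.$$

Let $\mathcal G'$ be the part of $\mathcal G$ on which $M/m(t)$ and $D/D_t$ are both within $1/8$ of one. We claim that $P(\mathcal G'^c)\lesssim1/k$, that $E|W_0|1_{\mathcal G'}\lesssim1$, and that

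$$E\,1_{\mathcal G'}\Big|W_0-k^{-1/2}\Big\{\sum_iF_{R(k)}(X_i)-k\int\ell_{\lceil kv\rceil}\,v\,\Gamma(dv)\Big\}\Big|\lesssim k^{-1/2}.\tag{9}$$

PROOF. (of equation (9)) Chernoff's bound gives $P(\mathcal G^c)\le e^{-k/2}$. By Rényi's representation, $\ell_i$ is a centered sum of independent exponentials with coefficients $-1/j$, $j\ge i$. So $\|\ell_i\|_4\lesssim i^{-1/2}$. Also $\log(nU_{(i)}/i)=\ell_i+O(1/i)$.

By lemma 2.1, $y\mapsto Q(e^y)$ has second derivative $O(e^y)$, and $Q(u)$ and $uQ'(u)$ are Lipschitz. Expand at $i/n$, and then move the coefficients to any $v$ with $\lceil nv\rceil=i\le\lceil bk\rceil$. This gives

$$E\,1_{\mathcal G}\big|Q(U_{(i)})-Q(v)-vQ'(v)\ell_i\big|\lesssim\frac1n+E\Big(U_{(i)}+\frac in\Big)\log^2\frac{nU_{(i)}}i\lesssim\frac1n.$$

In the same way $E1_{\mathcal G}|m(U_{(k)})-m(t)-tm'(t)\ell_k|\lesssim1/k$. Moreover

$$\frac M{m(t)}=\frac1k\sum_iF_{R(k)}(X_i)+\frac{m(U_{(k)})}{m(t)}+O(1/k).$$

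Therefore $M/m(t)-D/D_t$ equals $1/k$ times the expression in braces in (9), with an error $O(1/k)$ in $L^1(\mathcal G)$.

The last sum is conditionally centered with bounded i.i.d. terms, and $\|U_{(i)}-v\|_2\lesssim\sqrt i/n$. So $M/m(t)-1$ and $D/D_t-1$ are $O(k^{-1/2})$ in $L^2(\mathcal G)$. Chebyshev's inequality bounds $P(\mathcal G'^c)$. Expanding the ratio on $\mathcal G'$ gives the other two claims. □

Now take a smooth $\eta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put

$$W=W_0\;\eta\big(R(\lceil bk\rceil)/r_1\big)\;\eta\big(2|f_n(0)/\theta(t)-1|\big).$$

Then $|W|\le\sqrt k$, $W=W_0$ on $\mathcal G'$, and $E|W|\lesssim1$.

PROOF. (of equation (7)) We use the fact that (1) is equivariant under dilations, however rough $K$ and $\omega$ may be. The argument combines Stein's equation [14] with an integration by parts, in the spirit of [10]. The resulting decomposition is a quantitative relative of Hájek's convolution theorem [5].

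Fix a smooth $\chi_0$ equal to $1$ on $S(3)$ and to $0$ off $S(4)$, and let $\chi(x)=\chi_0(x/r_1)$. Move all observations along the flow of the vector field $-\chi(x)x/(p\sqrt k)$. Write $\partial Y$ for the derivative of a statistic $Y$ at time zero. Define

$$\phi=\frac{\operatorname{div}(\chi xf)}{pf}$$

on $S(4r_1)$, and $\phi=0$ elsewhere. Then $\phi(X)$ is the score of the transported density. Differentiating the change of variables formula gives

$$E\,\partial Y=E\,\xi Y\tag{10}$$

for every bounded $Y$ that is uniformly Lipschitz along the flow and a.s. differentiable at time zero.

By (F), $\phi$ is bounded and has Lipschitz constant $O(1/r_1)$. Also $E\phi(X)=0$, and $\phi\ge1/2$ on $S(r_1)$. Hence $I\asymp1$ and $\varsigma_\gamma\lesssim1$. By Rademacher's theorem,

$$\partial\xi=-\frac1{pk}\sum_i\chi(X_i)\,X_i\cdot\nabla\phi(X_i)\quad\text{a.s.}$$

The summands are bounded and are nonzero with probability $O(t)$. So $\partial\xi$ has variance $O(1/k)$, and its mean is $I$ by (10).

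Where $R(\lceil bk\rceil)<3r_1$, the flow acts for a short time $s$ as a dilation of all observations that enter (1). It multiplies $R(\lceil bk\rceil)$ by $e^{-s/(p\sqrt k)}$ and $f_n(0)$ by $e^{s/\sqrt k}$. Where $R(\lceil bk\rceil)>2r_1$, $W$ stays zero for a short time. Thus $W$ is differentiable along the flow, $\partial W$ is bounded, and $\partial W=1+W/\sqrt k$ on $\mathcal G'$. Consequently

$$E|\partial W-1|+E|\partial V|\lesssim k^{-1/2}.\tag{11}$$

For smooth $g$ with $|g|\le1$, let

$$\Theta(w,v)=\int_{-\infty}^w(g(y)-\hat g(v))\,e^{I\{(w-v)^2-(y-v)^2\}/2}\,dy.$$

The same integrand has integral zero over $\mathbb R$, so $\Theta$ also equals minus the integral over $(w,\infty)$. Use the first form for $w\le v$ and the second for $w>v$. The exponential is then at most $e^{-I(y-w)^2/2-I|w-v||y-w|}$, and its logarithmic derivative in $v$ is $I(y-w)$. Hence $\Theta$, $(w-v)\Theta$ and $\Theta_v$ are bounded, uniformly in $g$. So is $\Theta_w$, because

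$$\Theta_w-I(w-v)\Theta=g(w)-\hat g(v).$$

Since $\xi=I(W-V)$, applying (10) to $\Theta(W,V)$ gives

$$Eg(W)-E\hat g(V)=E\big[\Theta_w\,(1-\partial W)-\Theta_v\,\partial V\big].$$

Now (11) proves (7). □

PROOF. (of equation (8)) We reveal the sample from the outside inwards. Let $N(u)=\#\{i:U(X_i)\le u\}$. A random function $h(x)$ is predictable if it is determined by the observations with $U(X_i)>U(x)$. The compensator of the sample is

$$A(dx)=\frac{N(U(x))}{U(x)}f(x)\,dx,\qquad EA(dx)=nf(x)\,dx.$$

For bounded predictable $h$, the variable $J(h)=\sum_ih(X_i)-\int h\,dA$ is the terminal value of a martingale. Its predictable variation is continuous, with terminal value $\int h^2dA$. We need a Lindeberg-type bound, in which the variation serves as the clock (compare [3]).

**Lemma 3.1** *If $h$ is predictable, $|h|\lesssim1$, $0\le\varsigma\lesssim1$, and $g$ is as in (8), then*

$$\big|Eg(J(h)/\sqrt k)-Eg(\varsigma Z)\big|\lesssim k^{-1/2}+E\Big|k^{-1}\int h^2dA-\varsigma^2\Big|.$$

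PROOF. Let $Y$ be the martingale divided by $\sqrt k$, and let $G(y,v)=Eg(y+\sqrt v\,Z)$, so that $G_v=G_{yy}/2$. Apply Itô's formula to $G(Y,(\varsigma^2-\langle Y\rangle)_+)$ and expand the jumps to second order. The second order terms cancel the time derivative until $\langle Y\rangle$ reaches $\varsigma^2$. The expected change is therefore

$$O\Big(E(\langle Y\rangle_{\rm end}-\varsigma^2)_++k^{-3/2}E\int|h|^3dA\Big).$$

Finish with $|G(y,v)-g(y)|\lesssim v$ and $|h|^3\lesssim h^2$. □

For bounded $g$ define $\mathcal Tg(x)=g(x)-E[g(X)\mid\|X\|<\|x\|]$, a reversed form of the transform in [4]. The following identities hold pathwise:

$$\sum_ig(X_i)-n\int gf=J(\mathcal Tg),\qquad\ell_i=J\Big(\frac{1\{N(U)\ge i\}}{N(U)}\Big).\tag{12}$$

For the first, note that $g^*(u)=E[g(X)\mid U(X)<u]$ has derivative $E[\mathcal Tg(X)\mid U(X)=u]/u$. So observation $i$ contributes $\mathcal Tg(X_i)-g^*(1)+g^*(U(X_i))=g(X_i)-\int gf$. For the second, the sum in $J$ is $\sum_{j\ge i}1/j$ and the integral is $\int_{U_{(i)}}^1du/u$. The first identity also gives $\operatorname{var}g(X)=\int(\mathcal Tg)^2f$.

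Define $\alpha(w)=\int(v/w)1\{v\le w\}\Gamma(dv)$, with $\alpha(0)=0$. This function has bounded total variation, and it is a bounded multiple of $1/w$ for $w\ge b$. Put

$$h=\mathcal TF_{R(k)}-\alpha(N(U)/k)-\gamma\mathcal T\phi.$$

As $\int F_\rho f=0$, the function $\mathcal TF_\rho$ vanishes for $\|x\|\ge\rho$. Thus $\mathcal TF_{R(k)}(x)$ is nonzero only after $R(k)$ has been revealed, and $h$ is predictable. Similarly $\mathcal T\phi$ vanishes off $S(4r_1)$.

We show below that

$$E\Big|k^{-1}\int h^2dA-\varsigma_\gamma^2\Big|\lesssim k^{-1/2}.\tag{13}$$

Granting this, $J(h)/\sqrt k$ is bounded in $L^2$. By (9) and (12), with the Cauchy–Schwarz inequality off $\mathcal G'$,

$$E|W-\gamma\xi-J(h)/\sqrt k|\lesssim k^{-1/2}.$$

Then (8) follows from lemma 3.1. □

PROOF. (of equation (13)) Let $e=-\alpha(U/t)-\gamma\mathcal T\phi$ and $h_\rho=\mathcal TF_\rho+e$. We have $\mathcal T1\{U\le vt\}=-(vt/U)1\{U>vt\}$. Hence $h_{r_0}=\mathcal T(L_t-\gamma\phi)$ a.e., and

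$$\varsigma_\gamma^2=\Psi(r_0),\qquad\text{where }\Psi(\rho)=t^{-1}\int h_\rho^2f.$$

Choose a constant $C_1\ge2b$ with $H(4r_1)\le C_1t$. The binomial bound $E(1+N(u))^{-4}\lesssim(nu)^{-4}$ shows that, at $U(x)=u$,

$$\|h(x)\|_4+\|h_{R(k)}(x)\|_4\lesssim\min(1,t/u).$$

We make three replacements.

*Replace $A$ by its mean.* Since $\|N(u)/u-n\|_2\le\sqrt{n/u}$, the expected error is at most a constant times

$$k^{-1}\int_0^1\min(1,t/u)^2\sqrt{n/u}\,du\lesssim k^{-1/2}.$$

*Replace $h$ by $h_{R(k)}$.* Let $\Delta=\sup_{u\le C_1t}|N(u)-nu|/k$. Doob's inequality for $(N(u)-nu)/(1-u)$ gives $E\Delta\lesssim k^{-1/2}$. As $\alpha$ has bounded variation,

$$t^{-1}\int_0^{C_1t}|\alpha(N(u)/k)-\alpha(u/t)|\,du\lesssim\Delta.$$

For $w\ge2b$ and $w'\ge0$ we have $|\alpha(w')-\alpha(w)|\lesssim|w'-w|/(w(1+w'))$. So for $u>C_1t$ the integrand above has $L^2$ norm $O((nu)^{-1/2}t/u)$. That range therefore contributes

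$$O\Big(t^{-1}\int_{C_1t}^1(nu)^{-1/2}(t/u)^2du\Big)=O(k^{-1/2}).$$

*Replace $\Psi(R(k))$ by $\Psi(r_0)$.* Write $G_\rho(y)=\mathcal TF_\rho(\rho y)$. Then

$$\Psi(\rho)-t^{-1}\int e^2f=\frac{\rho^p}t\int_SG_\rho(y)\{G_\rho(y)+2e(\rho y)\}f(\rho y)\,dy,$$

and for $\|y\|<1$

$$m(t)G_\rho(y)=K(y)-\frac{\int_{S(\|y\|)}K(x)f(\rho x)dx}{\int_{S(\|y\|)}f(\rho x)dx}.$$

For $\rho/r_0\in[1/2,2]$, the quantities $G_\rho(y)$, $f(\rho y)$ and $\rho^p/t$ are bounded and Lipschitz in $\rho/r_0$, uniformly in $y$. The function $e$ has uniformly bounded variation along rays. This holds for $\alpha(U/t)$ by monotonicity of $U$, and for $\mathcal T\phi$ because $\phi$ and its averages over balls have Lipschitz constant $O(1/r_1)$. Hence $\int_S|e(\rho y)-e(r_0y)|dy\lesssim|\rho/r_0-1|$, and

$$|\Psi(\rho)-\Psi(r_0)|\lesssim|H(\rho)/t-1|.$$

The same inequality holds for all other $\rho$. There the left side is $O(1+H(\rho)/t)$, while $|H(\rho)/t-1|\gtrsim1$. Finally $E|U_{(k)}/t-1|\lesssim k^{-1/2}$. This proves (13) and completes the proof of theorem 3.1. □

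PROOF. (of corollary 3.1) The first part is immediate from the theorem. For the second, put $\rho=(t/f(0))^{1/p}$ and $g(y)=y'H_2(0)y/2$. Taylor's formula gives

$$m(t)=1+\frac{\rho^2}{f(0)}\int g\,(K-1_S)+o(\rho^2),\qquad f(0)D_t=1-\frac{\rho^2\mu_1}{f(0)}\int_Sg+o(\rho^2).$$

Since $\mu_1\int_Sg=\int g\,\Omega$, we get $\theta(t)=f(0)+\rho^2\int gL+o(\rho^2)$. □

## 4 Optimal Nonnegative Weights and Mean Square Error

From now on $K\ge0$ and $\omega$ is a probability measure.

### Fixed weights

Take $\omega$ uniform on $(0,1]$. Then $\mu_j=b^{2j/p}p/(p+j)$, and $\mu_1=\mu_2=1-\kappa$ for

$$b=\Big(\frac{p+2}{p+1}\Big)^{p/2},\qquad\kappa=\frac1{(p+1)^2}.\tag{14}$$

Here $b<2$. The estimator depends on $(b,\omega)$ only through the law of $bu$. So it can also be written with $b=2$, and it belongs to the original class of [12].

**Theorem 4.1 (Order six)**

i. *Take $\omega$ uniform, $b$ and $\kappa$ as in (14), and $K=K_\kappa$ with $d=6$. Suppose $f\in C^6$ near $z$, $f(z)>0$ and $kn^{-12/(p+12)}\to a>0$. Then $\sqrt k(f_n(z)-f(z))\to N(B(z),f^2(z)\sigma^2)$ in total variation, where*
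$$B(z)=-a^{(p+12)/(2p)}\,\frac{p(p+2)}{(p+1)^3(p+3)}\,f^2(z)\,q_3$$
*and $q_3$ is the coefficient in lemma 2.1.*

ii. *Fix any $b\ge1$, any probability measure $\omega$, and any $K\ge0$ satisfying (K). Suppose $f(x)=f(z)+a'|x-z|^2$ near $z$, with $f(z)>0$ and $a'\ne0$. Then no sequence with $k\to\infty$ and $k/n\to0$ gives $f_n(z)-f(z)=o_P(n^{-6/(p+12)})$.*

PROOF. (i) By (5), $\theta(t)-f(0)=f^2(0)q_3(\mu_1-\mu_3)t^{6/p}+o(t^{6/p})$. Also $\mu_3-\mu_1=p(p+2)/\{(p+1)^3(p+3)\}$. Apply corollary 3.1.

(ii) By lemma 2.3, with $\kappa=\int KP_2>0$ and $y$ a fixed nonzero multiple of $t^{2/p}$,

$$m(t)-f(0)D_t=\sum_{j\ge1}\psi_j(1-\kappa-\mu_j)\,y^j.$$

If the first three coefficients vanished, then $\int T(1-T)^2d\pi=0$. As $T>0$, this would force $T=1$ a.s. and $\kappa=0$. Hence $|\theta(t)-f(0)|\gtrsim t^{6/p}$ for small $t$. By theorem 3.1 the error is approximately normal, with this mean and with standard deviation of order $k^{-1/2}$. Finally $\max(k^{-1/2},t^{6/p})\ge n^{-6/(p+12)}$. □

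### Weights that vary with $n$

For $s\ge2$ and $C_0>1$, let $\mathcal F_s$ be the set of densities such that $f\le C_0$, $f(z)\ge1/C_0$, and the Hölder norm of order $s$ on $\{\|x-z\|\le1/2\}$ is at most $C_0$. Define

$$s^*=\begin{cases}s,&s\le6,\\[2pt]6,&s>6,\ p\ge4,\\[2pt]6+\dfrac{2(4-p)(s-6)}{p(s-4)+8},&s>6,\ p\le3.\end{cases}$$

In the last case $6<s^*<s$, and $s^*\to4+8/p$ as $s\to\infty$. There $s^*$ is also characterized by

$$(s^*-2)(s-4+8/p)=(2+8/p)(s-2).\tag{15}$$

**Theorem 4.2 (Best rate of the nonnegative class)** *As $n\to\infty$,*

$$\inf\ \sup_{f\in\mathcal F_s}E\,(f_n(z)-f(z))^2\asymp n^{-2s^*/(p+2s^*)}.$$

*The infimum is over all $k$ and $b\ge1$ with $bk\le n$, all probability measures $\omega$, and all $K\ge0$ that satisfy (K) and are constant on the sphere $\|y\|=1$. These may depend on $n$, but not on the data.*

The minimax rate over all estimators is $n^{-2s/(p+2s)}$ [15]. So the class attains it exactly when $s\le6$. In the proof, the implied constants depend only on $s$, $C_0$, $p$ and the norm.

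PROOF. (of the upper bound) We use $K=K_\kappa$ with $d\ge s$, and $b\le2$. Our choices will satisfy $k\to\infty$, $t\to0$, $\sup K\lesssim k$ and $\pi(T^{p/2}\ge1/2)\gtrsim1$.

Since $Q(u)\ge u/C_0$, the last condition gives $D\gtrsim U_{(\lceil k/2\rceil)}/t$. So $\|1/D\|_4\lesssim1$. On $\mathcal G$ write

$$f_n-\theta=\{M-m(t)-\theta\,(D-D_t)\}/D.$$

Rosenthal's inequality, conditionally on $U_{(k)}$, and lemma 2.1 give $\|(M-m(t))1_{\mathcal G}\|_4\lesssim(\sup K/k)^{1/2}$. For $D$, use Minkowski's inequality, the Lipschitz property of $Q$, and $\|U_{(\lceil nv\rceil)}-v\|_4\lesssim\lceil nv\rceil^{1/2}/n$. Off $\mathcal G$ we have $f_n\lesssim k/D$, and the contribution is exponentially small. Thus

$$\|f_n-\theta\|_2\lesssim\Big(\frac{\sup K}k\Big)^{1/2}+\frac1{cbk}\int\lceil bku\rceil^{1/2}\,\omega(du).\tag{16}$$

If $s\le6$ or $p\ge4$, take uniform $\omega$ and (14). Then (5) and (16) bound the root mean square error by $O(t^{s^*/p}+k^{-1/2})$. Choose $k=\lceil n^{2s^*/(p+2s^*)}\rceil$.

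If $s>6$ and $p\le3$, put

$$h=n^{-1/(p+2s^*)},\quad r=h^{(s^*-2)/(s-2)},\quad k=\lceil nr^p\rceil,\quad w=h^2/r^2.$$

Both $r$ and $w$ tend to zero. Let $\pi$ have mass $w$ at $T_0=w^{1+4/p}$ and mass $1-w$ at the point $T_1>1$ defined by

$$(1-w)T_1(T_1-1)=wT_0(1-T_0).$$

This determines $\omega$, with $b=T_1^{p/2}$. Then $\mu_1=\mu_2$, and we set $\kappa=1-\mu_1$. Both $T_1-1$ and $\kappa-w$ are $O(wT_0)$.

With $\tau=t^{2/p}\asymp r^2$, the expression in braces in (5) is

$$(w-\kappa)\mathcal E(\tau)-(1-w)\{\mathcal E(\tau T_1)-\mathcal E(\tau)\}-w\mathcal E(\tau T_0)=O(wT_0\tau^3).$$

So the bias $\theta-f(0)$ is $O(w^{2+4/p}r^6+wr^s)$. Both terms equal $h^{s^*}$, the first by (15).

Next, $kT_0^{p/2}\ge nh^pw^2=w^2h^{-2s^*}\ge1$. So the right side of (16) is at most a constant times

$$(kw^{p/2})^{-1/2}+k^{-1/2}+w\,(kT_0^{p/2})^{-1/2}\lesssim(nh^p)^{-1/2}=h^{s^*}.\qquad\square$$

PROOF. (of the lower bound) Let $\delta^2<\infty$ be the maximal risk of a given estimator, and define $h$ by $nh^p\delta^2=1$. We must show that $\delta\gtrsim h^{s^*}$.

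Stone's bound [15] is $\delta\gtrsim n^{-s/(p+2s)}$. For $\mathcal F_s$ it follows by testing $1_S$ against a perturbation of integral zero, width $n^{-1/(p+2s)}$ and height of order $n^{-s/(p+2s)}$. It gives

$$\delta\gtrsim h^s,\qquad h\to0.$$

This settles $s\le6$. Let $s>6$. We may assume $\delta\le c_1h^6$, for a small constant $c_1\le1$ to be fixed below.

The $k$th neighbor adds a constant to the numerator, and this can be absorbed in $K$ (taking $k=2$ if $k=1$). So it suffices to treat all ratios $M/D$ of the form

$$M=\frac1{k-1}\sum_{\|X_i\|<R(k)}K\Big(\frac{X_i}{R(k)}\Big),\qquad D=\sum_iw_iR^p(i).$$

Here $k\ge2$, $w_i\ge0$, and $K\ge0$ is bounded on $S$ with arbitrary integral $\kappa_0$. Normalize so that $\sum w_iEU_{(i)}=1$, and put $\kappa=\int KP_2\lesssim\kappa_0$. In this proof the number $r$ is $t^{1/p}\le1$.

Let $\nu$ be the law of $U_{(k)}^{2/p}$, and define a probability measure $\Pi$ on $(0,1)$ by

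$$\int G\,d\Pi=\sum_iw_iE\big[U_{(i)}G(U_{(i)}^{2/p})\big].$$

Then $EM=\int m(\tau^{p/2})\nu(d\tau)$ and $ED=\int q(\tau^{p/2})\Pi(d\tau)$. All densities used below have $q\le2$, so $\|D\|_4\lesssim1$. For those in $\mathcal F_s$,

$$|EM-f(0)ED|\le\delta\|D\|_2\lesssim\delta.\tag{17}$$

The density $1_S$ gives $\kappa_0=1+O(\delta)$. We first draw two further consequences of (17), and then combine them.

*Quadratic densities.* For small $a\ge0$, the function $1+aP_2$, restricted to the ball on which it has integral one, lies in $\mathcal F_s$. By lemma 2.3 and (17), the function $G(\tau)=\psi(a\tau)$ satisfies

$$\int G\,d\Pi=\kappa G(0)+(1-\kappa)\int G\,d\nu+O(\delta).\tag{18}$$

Use $a=0,a_0,2a_0,3a_0$, with $a_0$ a small constant. As $\psi_1\psi_2\psi_3\ne0$, inverting a Vandermonde matrix gives fixed linear combinations

$$e_0=1,\qquad e_j(\tau)=\tau^j+\tau^4\epsilon_j(\tau)\quad(j=1,2,3),$$

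where $\epsilon_j=O(a_0)$ in $C^2[0,1]$. Equation (18) holds for their combinations with bounded coefficients.

The triples $(e_0,e_1,e_2)$ and $(e_1,e_2,e_3)/\tau$ are both within $O(a_0)$ of $(1,\tau,\tau^2)$ in $C^2[0,1]$. So each has a combination with bounded coefficients, a double zero at $r^2$, and second derivative in $[1,3]$. Thus (18) applies to $G_1=e_1-e_1(r^2)$ and to functions

$$G_2\asymp(\tau-r^2)^2,\qquad G_3\asymp\tau(\tau-r^2)^2.$$

*Small perturbations.* Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the images under $(y,\tau)\mapsto\sqrt\tau\,y$ of

$$K(y)dy\,\nu(d\tau),\qquad1_S(y)dy\,\nu(d\tau),\qquad1_S(y)dy\,\Pi(d\tau).$$

The signed measure $\Lambda=\Lambda_1-\kappa_0\Lambda_2+\Lambda_3$ has total mass one. The density of $\Lambda_2$ is at most $E[1/U_{(k)}]=n/(k-1)\le2r^{-p}$.

Let $g$ be smooth, with $g$ and $x\cdot\nabla g$ bounded. Put $\tilde g=g-\int_Sg$ and $f=(1+\epsilon\tilde g)1_S$. Uniformly in $u$ we have $r(u)=u^{1/p}(1+O(\epsilon))$, and hence $\tilde g(r(u)y)=\tilde g(u^{1/p}y)+O(\epsilon)$. Substituting in the definitions of $q$ and $m$ gives $ED=1+O(\epsilon)$ and

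$$EM-ED=\kappa_0-1+\epsilon\int\tilde g\,d\Lambda+O(\epsilon^2).\tag{19}$$

Differentiating at $\epsilon=0$ gives $\int\tilde g\,d\Lambda=E[(M-D)\sum_i\tilde g(X_i)]$ under $f=1_S$. By bounded approximation this extends to indicators $g$ of Borel subsets of $S(\rho)$. For these, Hölder's and Rosenthal's inequalities bound the right side by $O(\delta(1+\sqrt{n\rho^p}))$. Since $\int_Sg\le\min(1,\rho^p)\le(\rho/h)^{p/2}$, the positive part of $\Lambda$ satisfies

$$\Lambda^+(S(\rho))\lesssim\delta+(\rho/h)^{p/2}.\tag{20}$$

Now let $g(x)=g_0(x/v)$, where $g_0$ is a fixed smooth function of compact support and $v\le1$. Then $f\in\mathcal F_s$ when $\epsilon$ is at most a small multiple of $v^s$. By (17) and (19), $|\int g\,d\Lambda-g(0)|\lesssim\delta/\epsilon+\epsilon$. Taking $\epsilon\asymp\min(v^s,\sqrt\delta)$ gives

$$\Big|\int g\,d\Lambda-g(0)\Big|\lesssim\delta v^{-s}+\sqrt\delta.\tag{21}$$

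*The numerator is not too concentrated.* We have $\int\tau\,d\nu\lesssim r^2$. Applying (18) to $e_1\asymp\tau$ gives $\int\tau\,d\Pi\lesssim r^2+\delta$. So $\int\|x\|^2d|\Lambda|\lesssim r^2+\delta$, and $\Lambda(S(\rho))\ge1/2$ for $\rho$ a large multiple of $\sqrt{r^2+\delta}$. By (20), $r\gtrsim h$. In particular $k=nr^p\gtrsim\delta^{-2}$.

Similarly $\int\|x\|^2d\Lambda_1\lesssim\kappa r^2$. For $\rho$ a large multiple of $\sqrt\kappa\,r$, it follows that $\Lambda(S(\rho))\ge\frac12-O((\rho/r)^p)$. By (20) and $r\gtrsim h$,

$$\kappa r^2\gtrsim h^2.\tag{22}$$

*The denominator has mass near zero.* For $j=1,2,3$, the function $G_j$ is Lipschitz and vanishes at $r^2$. Hence $\int|G_j|d\nu\lesssim k^{-1/2}\lesssim\delta$, and (18) reduces to $\int G_jd\Pi=\kappa G_j(0)+O(\delta)$. Since $\kappa r^4\gtrsim h^4\gg\delta$, we obtain

$$\int(\tau-r^2)^2d\Pi\asymp\kappa r^4,\qquad\int\tau(\tau-r^2)^2d\Pi\lesssim\delta,\qquad\Big|\int(\tau-r^2)\,d\Pi\Big|\lesssim\kappa r^2.\tag{23}$$

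The third relation uses $G_1=e_1'(r^2)(\tau-r^2)+O((\tau-r^2)^2)$.

Let $\rho^2$ be a large multiple of $\delta/(\kappa r^4)$. Then $\rho^2\lesssim c_1h^2$, so $\rho\le r$ if $c_1$ is small enough. By Markov's inequality, at least half of the first integral in (23) comes from $\tau\le\rho^2$. Thus $\Pi([0,\rho^2])\gtrsim\kappa$. On the other hand,

$$\Pi([0,\rho^2])\le\Lambda(S(\rho))+\kappa_0\Lambda_2(S(\rho))\lesssim\delta+(\rho/h)^{p/2}+(\rho/r)^p.$$

As $\kappa\gtrsim h^2\gg\delta$ and $(\rho/r)^p\lesssim(\rho/h)^{p/2}$, we conclude that $\kappa\lesssim(\rho/h)^{p/2}$. Together with (22), this gives

$$\delta\gtrsim\kappa^{1+4/p}h^2r^4\gtrsim h^{4+8/p}\,r^{2-8/p}.\tag{24}$$

If $p\ge4$, then $r\gtrsim h$ yields $\delta\gtrsim h^6$, as required.

*Dimensions $p\le3$.* Let $v=C_2(\delta/h^2)^{1/(s-2)}$, with $C_2$ a large constant. Since $\delta\gtrsim h^s$, we may assume $v\ge h$. We claim that

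$$\delta\gtrsim h^{4+8/p}\,v^{2-8/p}.\tag{25}$$

If $r\le4v$, this follows from (24). So let $r>4v$.

On $S(r/2)$, the density of $\Lambda_3$ is at least $\int\tau^{-p/2}1\{\tau\ge r^2/4\}d\Pi$. For $w\ge0$ and a suitable constant $C$,

$$w^{-p/2}1\{w\ge1/4\}\ge1-\tfrac p2(w-1)-C(w-1)^2.$$

By (23), that density is therefore at least $r^{-p}(1-O(\kappa))$. The density of $\kappa_0\Lambda_2$ is at most $r^{-p}(1+O(\delta))$. Hence

$$\Lambda^-(S(2v))\lesssim\kappa.\tag{26}$$

The right side of (21) is at most $(C_2^{2-s}+h)\,h^2/v^2$. Apply (21) first with $0\le g_0\le1_S$ and $g_0(0)=1$. For large $C_2$ this gives $\Lambda^+(S(v))\ge1/2$. By (20), a part of this mass of size at least $1/4$ lies outside $S(c_2h)$, for a constant $c_2>0$ independent of $C_2$.

Apply (21) next with $g_0\ge0$ supported in $S(2)$ and equal to $|x|^2$ on $S$. Then $g(0)=0$ and $\int g\,d\Lambda^+\gtrsim h^2/v^2$. For large $C_2$, (21) forces $\int g\,d\Lambda^-\gtrsim h^2/v^2$ as well. So $\kappa\gtrsim h^2/v^2$, by (26). The first inequality of (24), with $r\ge v$, now gives (25).

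Substituting the value of $v$ in (25), we find

$$(\delta/h^2)^{(s-4+8/p)/(s-2)}\gtrsim h^{2+8/p}.$$

By (15), this is $\delta\gtrsim h^{s^*}$. □

## References

[1] G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye and C. Rodríguez. A weighted $k$-nearest neighbor density estimate for geometric inference. *Electron. J. Statist.*, 5:204–237, 2011.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method.* Springer, 2015.

[3] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10:672–688, 1982.

[4] B. Efron and I.M. Johnstone. Fisher's information in terms of the hazard rate. *Ann. Statist.*, 18:38–62, 1990.

[5] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. verw. Gebiete*, 14:323–330, 1970.

[6] M.C. Jones, I.J. McKay and T.-C. Hu. Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math.*, 46:521–535, 1994.

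[7] D.O. Loftsgaarden and C.P. Quesenberry. A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.*, 36:1049–1051, 1965.

[8] Y.P. Mack and M. Rosenblatt. Multivariate $k$-nearest neighbor density estimates. *J. Multivariate Anal.*, 9:1–15, 1979.

[9] D.S. Moore and J.W. Yackel. Large sample properties of nearest neighbor density function estimators. In *Statistical Decision Theory and Related Topics*. Academic Press, 1976.

[10] I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 145:75–118, 2009.

[11] R.-D. Reiss. *Approximate Distributions of Order Statistics.* Springer, 1989.

[12] C.C. Rodríguez. On a new class of density estimators. Manuscript, State University of New York at Albany, 1992.

[13] C.C. Rodríguez. Optimal recovery of local truth. arXiv:physics/0010063, 2000.

[14] C. Stein. *Approximate Computation of Expectations.* Institute of Mathematical Statistics, 1986.

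[15] C.J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8:1348–1360, 1980.

[16] G.R. Terrell and D.W. Scott. On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.*, 8:1160–1163, 1980.

[17] G.R. Terrell and D.W. Scott. Variable kernel density estimation. *Ann. Statist.*, 20:1236–1265, 1992.
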